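\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\maj}{maj}

\title{How Many Dimensions Does Real-valued Reasoning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fagin, Riegel and Gray gave a complete calculus for sentences that constrain the joint truth values of several formulas of a real-valued logic. The number of formulas in a sentence is its dimension. We study the dimension that exact proofs require, allowing arbitrary auxiliary formulas and arbitrary sound rules with boundedly many premises. If all formulas are analytic, as in logistic networks, then clauses about the threshold statements ``$A>1/2$'' can require dimension linear in the number of atoms. With minimum and maximum as connectives, dimension 8 suffices for the same instances. If the connectives are definable in an o-minimal structure, then the linear lower bound holds for clauses about \emph{every} set that is not definable there. For three logics, including weighted {\L}ukasiewicz logic, we classify all sets: the dimension that their clauses require is either bounded or linear, according to a geometric criterion. Finally, we construct eight ternary Lipschitz connectives with which the original calculus proves every valid implication among $k$-dimensional sentences in dimension $2k+6$.
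\end{abstract}

\paragraph{Significance statement.}
Many neuro-symbolic systems reason by passing messages that each concern a few neurons. We identify broad conditions on the activation functions and on the knowledge being processed under which sound reasoning of this kind cannot be complete, however many neurons are added.

\bigskip

Systems such as logic tensor networks \cite{ltn} and logical neural networks \cite{lnn} read the activation of a neuron as the truth value of a formula. Fagin, Riegel and Gray \cite{frg} supplied a theory of inference for this setting. Their \emph{multi-dimensional sentence} $(\sigma_1,\ldots,\sigma_k;S)$ asserts that the tuple of values of $\sigma_1,\ldots,\sigma_k$ lies in the set $S$. They showed that one short list of rules is complete for implications from finitely many such sentences, whatever the connectives are.

Their completeness proof collects all subformulas of the problem into a single sentence. This amounts to examining the whole network at once, whereas an inference engine would like to examine a few neurons at a time. Is the high dimension a feature of that proof, or of real-valued reasoning itself?

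The question is delicate because a proof may introduce new formulas of any size. In two-valued logic, one formula can hold the conjunction of all the premises. In real-valued logic a formula carries an exact real number, and a sentence may test that number for membership in an arbitrary set. So a lower bound cannot come from counting bits.

\paragraph{This paper.}
Our lower bounds apply to every sound system whose rules have boundedly many premises. They place no restriction on the length of proofs or on the formulas and sets used in them. An \emph{$S$-clause} is a disjunction of at most six statements, each saying that a tuple of values is, or is not, in $S$.
\begin{enumerate}
\item Suppose that all formulas are real-analytic on the open unit cube. Then refuting $O(n)$ $S$-clauses can require dimension $\Omega(n)$, already for $S=(1/2,1]$ (Theorem~\ref{thm:analytic}). With minimum and maximum available, the calculus of \cite{frg} refutes the same clauses in dimension 8 (Theorem~\ref{thm:minmax}).
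\item Suppose that the connectives are definable in an o-minimal structure, as the {\L}ukasiewicz, G\"odel, product and logistic connectives are. Then the same lower bound holds for every set $S$ that is not definable in that structure (Theorem~\ref{thm:tame}). If such a logic has {\L}ukasiewicz disjunction, then one-dimensional premises, with sets obtained from the axiom of choice, also require linear dimension (Theorem~\ref{thm:one}).
\item For three logics we show that there are no other obstructions (Theorem~\ref{thm:dichotomy}). Some sound system is complete for $S$-clauses in bounded dimension exactly when $S$ is semilinear (weighted {\L}ukasiewicz logic), semialgebraic (the same logic with product), or semialgebraic and crossed by no analytic arc (a logic of polynomials).
\item Lipschitz continuity of the connectives is not enough for any such lower bound. Add eight particular Lipschitz connectives to a logic whose connectives are at most ternary. Then the calculus of \cite{frg} is complete in dimension $2k+6$ for all $k$-dimensional sentences (Theorem~\ref{thm:lipschitz}).
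\end{enumerate}
Like the completeness theorem of \cite{frg}, these results concern exact inference. We make no claim about inference with an error margin.

\paragraph{Overview.}
Section~\ref{sec:defs} contains the definitions, and Section~\ref{sec:hard} the hard instances. Sections~\ref{sec:analytic}, \ref{sec:tame} and~\ref{sec:one} prove the lower bounds. Section~\ref{sec:dichotomy} proves the classification, and Section~\ref{sec:upper} the upper bounds for the original calculus. Related work is discussed in Section~\ref{sec:related}.

\section{Sentences and proofs}\label{sec:defs}

A \emph{logic} is a set of connectives, each a function $[0,1]^a\to[0,1]$. A weighted connective counts as one connective for each choice of weights. Formulas are built from an unlimited supply of atoms. A \emph{model} assigns values in $[0,1]$ to the atoms, and hence to all formulas.

An \emph{MD-sentence} of \emph{dimension} $k$ is an expression $(\sigma_1,\ldots,\sigma_k;S)$, where the \emph{components} $\sigma_i$ are formulas and the \emph{information set} $S$ is any subset of $[0,1]^k$. It holds in a model if the tuple of values of its components is in $S$. Repeated components can be merged. A Boolean combination of MD-sentences is regarded as an MD-sentence on the union of their components.

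The \emph{FRG calculus} \cite{frg} has the axiom $(\sigma;[0,1])$ and six rules. One may permute components, add unconstrained components, intersect the information sets of two sentences with the same components, project components away, and enlarge the information set. Finally, when a formula and its immediate subformulas are all components, one may delete the tuples that violate the truth function of its main connective.

Our lower bounds concern a more liberal notion. An \emph{$(r,d)$-proof} of $\gamma$ from $\Gamma$ is a finite sequence of MD-sentences of dimension at most $d$, ending in $\gamma$, in which each line belongs to $\Gamma$ or is logically implied by at most $r$ earlier lines. It is a \emph{refutation} if $\gamma$ is $(A;\emptyset)$ for an atom $A$. An FRG proof of dimension $d$ is a $(2,d)$-proof.

Fix $S\subseteq[0,1]^k$. An \emph{$S$-literal} is a sentence $(\sigma_1,\ldots,\sigma_k;S)$ or its negation. An \emph{$S$-clause} is a disjunction of at most six $S$-literals, the empty disjunction being $(A;\emptyset)$. Relative to a given logic, we make two definitions.
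\begin{itemize}
\item $S$ is \emph{local} if there are $r$ and $d$ such that, whenever a finite set of $S$-clauses implies an $S$-clause, the implication has an $(r,d)$-proof.
\item $S$ is \emph{global} if there is $\kappa>0$ with the following property. For all large $n$, some unsatisfiable set of $O(n)$ $S$-clauses, with only atoms as components, has no $(r,d)$-refutation with $(r+1)d\le\kappa n$.
\end{itemize}
The bound in the second definition is optimal up to a constant, since the premises can be conjoined one at a time in dimension $O(n)$.

\section{Hard sets of clauses}\label{sec:hard}

We start from the resolution width lower bound for random 3-CNF formulas \cite{bw}, in the form given to it by the characterization of width in \cite{ad}. There is $\kappa>0$ such that, for all large $n$, there are an unsatisfiable 3-CNF $F$ with $O(n)$ clauses on the variables $[n]=\{1,\ldots,n\}$ and a nonempty family $\cH$ of partial truth assignments with these properties:
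\begin{itemize}
\item $\cH$ is closed under restriction, and no member falsifies a clause of $F$.
\item If $J\subseteq J'$ and $|J'|\le\kappa n$, then every member with domain $J$ extends to a member with domain $J'$.
\end{itemize}

Given $S\subseteq[0,1]^k$, assign to each $j\in[n]$ a \emph{block} of three \emph{slots}, and to each slot its own $k$-tuple of atoms. In a model $M$, the \emph{bit} of a slot is 1 if its tuple of values is in $S$, and 0 otherwise. Let $\maj(M)\in\{0,1\}^n$ list the majority bits of the blocks. A majority of three bits is a conjunction of three disjunctions of two literals, and so is its negation. Hence the statement that $\maj(M)$ satisfies a given clause of $F$ is a conjunction of at most 27 $S$-clauses. Each of these mentions every block of that clause. Let $\Gamma(F,S)$ be the set of all these $S$-clauses. It is unsatisfiable.

To defeat a proof, we shall show that the values of a few formulas tie down the majority bits of only a few blocks.

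\begin{lemma}\label{lem:criterion}
Consider an $(r,d)$-refutation of $\Gamma(F,S)$. Suppose there are nonempty sets of models $V_1\supseteq V_2\supseteq\cdots$, and a set $c(\Phi)\subseteq[n]$ for each set $\Phi$ of components occurring in the refutation, such that:
\begin{enumerate}
\item[(i)] $c$ is monotone, $|c(\Phi)|\le|\Phi|$, and $j\in c(\Phi)$ whenever $\Phi$ contains all atoms of a slot of block $j$.
\item[(ii)] For every $\Phi$ and $i$ there is $i'$ with the following property. If $M\in V_{i'}$ and $\alpha\in\{0,1\}^n$ agrees with $\maj(M)$ on $c(\Phi)$, then some $M'\in V_i$ has $\maj(M')=\alpha$ and gives the formulas of $\Phi$ the same values as $M$ does.
\end{enumerate}
Then $(r+1)d>\kappa n$.
\end{lemma}
\begin{proof}
Assume that $(r+1)d\le\kappa n$. Call $M$ \emph{$\Phi$-admissible} if the restriction of $\maj(M)$ to $c(\Phi)$ is in $\cH$. We show by induction that each line, with set of components $\Phi$, holds in all $\Phi$-admissible models in $V_i$ once $i$ is large.

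Suppose that the line is a premise. By (i), all variables of the corresponding clause of $F$ lie in $c(\Phi)$. For an admissible $M$, therefore, $\maj(M)$ satisfies that clause, and the line holds.

Suppose that the line is implied by at most $r$ earlier lines. Let $\Psi$ consist of $\Phi$ and the components of those lines, so that $|c(\Psi)|\le\kappa n$. Choose $i$ large enough for the earlier lines, and take $i'$ from (ii). Let $M\in V_{i'}$ be $\Phi$-admissible. Extend the restriction of $\maj(M)$ to $c(\Phi)$ to a member of $\cH$ with domain $c(\Psi)$, and then arbitrarily to $\alpha\in\{0,1\}^n$. The model $M'$ given by (ii) is admissible for each of the earlier lines. So it satisfies them, and hence the present line. Since $M$ and $M'$ agree on $\Phi$, the line also holds in $M$.

Finally, (ii) with $\Phi=\emptyset$ shows that every $V_i$ contains a model admissible for the last line. That line is therefore satisfiable, a contradiction.
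\end{proof}

The sets $c(\Phi)$ will come from matroids. The next lemma is a matroid version of the closure of a set of linear forms, due to Efremenko, Garl\'{\i}k and Itsykson \cite{egi}.

\begin{lemma}\label{lem:closure}
Consider a finite matroid with rank function $\rho$ and a basis $E=E_1\sqcup\cdots\sqcup E_n$. Write $E_J=\bigcup_{j\in J}E_j$. To each set $\Phi$ of elements one can assign $\cl(\Phi)\subseteq[n]$ so that:
\begin{enumerate}
\item[(a)] $\cl$ is monotone, $|\cl(\Phi)|\le\rho(\Phi)$, and $j\in\cl(\Phi)$ whenever $\Phi$ spans an element of $E_j$.
\item[(b)] For $J=\cl(\Phi)$ there is $\Pi\subseteq E\setminus E_J$, with at most one element in each $E_j$, such that $E\setminus(E_J\cup\Pi)$ is a basis of the contraction by $\Phi\cup E_J$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function
\[
\delta_\Phi(J)=|J|+\rho(\Phi\cup E_J)-|E_J|
\]
is submodular, so its minimizers are closed under union. Let $J=\cl(\Phi)$ be the largest minimizer. Then $|J|\le\delta_\Phi(J)\le\delta_\Phi(\emptyset)=\rho(\Phi)$. If $\Phi$ spans an element of $E_j$, then adding $j$ to a set does not increase $\delta_\Phi$, so $j\in J$. If $\Phi\subseteq\Psi$, then $\delta_\Psi-\delta_\Phi$ is nonincreasing. For $J'=\cl(\Psi)$ this gives
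\[
\delta_\Psi(J\cup J')-\delta_\Psi(J')\le\delta_\Phi(J\cup J')-\delta_\Phi(J')\le\delta_\Phi(J)-\delta_\Phi(J\cap J')\le0.
\]
Hence $J\subseteq J'$, and (a) is proved.

For (b), consider the matroid on $E\setminus E_J$ in which $Y$ has rank $\rho(\Phi\cup E_J\cup Y)-\rho(\Phi\cup E_J)$. Let $\rho^*$ be the rank function of its dual. For $J'\supseteq J$, the formula for dual rank gives
\[
\rho^*(E\setminus E_{J'})=\rho(\Phi\cup E_{J'})-|E_{J'}|.
\]
By the deficiency form of Rado's theorem \cite{oxley}, the largest partial transversal of $(E_j)_{j\notin J}$ that is independent in the dual has size
\[
\min_{J'\supseteq J}\bigl(\rho^*(E\setminus E_{J'})+|J'\setminus J|\bigr)=\delta_\Phi(J)-|J|=\rho^*(E\setminus E_J).
\]
So some partial transversal $\Pi$ is a basis of the dual. Its complement is the required basis.
\end{proof}

In all our lower bounds, atoms that occur in a proof but not in its premises are given the value $1/2$.

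\section{Analytic connectives}\label{sec:analytic}

Call a logic \emph{analytic} if every formula defines a real-analytic function on the open unit cube. It is enough that each connective map the open cube analytically into $(0,1)$. Examples are $xy$, $1-x$, $x+y-xy$, $x^w$ for $w>0$, weighted averages, and logistic neurons with arbitrary weights and biases.

An analytic arc $a\colon(-\epsilon,\epsilon)\to[0,1]^k$ \emph{crosses} $S$ if $a(t)\in S$ for $t>0$ and $a(t)\notin S$ for $t<0$. If slot $s$ has the value $a(x_s)$, then its bit is given by the sign of $x_s$. To use Lemma~\ref{lem:criterion}, we must change signs while keeping given analytic functions exactly constant. A continuous real motion cannot do this in general, since one of the functions could be $\prod_s x_s$. We shall move through complex values instead.

Fix $\lambda\in\R^N$ with positive entries that are linearly independent over the rationals. The \emph{weight} of a monomial $x^m$, where $m\in\Z^N$, is $\lambda\cdot m$. Distinct monomials have distinct weights. Let
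\[
\Omega_i=\{x\in\C^N:\text{for some $\tau>i$ and $\|\mu-\lambda\|<1/i$, we have $|x_s|=e^{-\tau\mu_s}$ for all $s$}\}.
\]
We identify functions that agree on some $\Omega_i$. Limits are taken uniformly on $\Omega_i$ as $i\to\infty$, so monomials of positive weight tend to 0. Note that if $i'$ is large relative to $i$, then multiplying the coordinates of a point of $\Omega_{i'}$ by factors of modulus between $1/e$ and $e$ gives a point of $\Omega_i$.

Let $\K$ consist of the functions
\[
x^{m_0}\,h(x^{m_1},\ldots,x^{m_l}),
\]
where $h$ is a convergent power series with real coefficients and $x^{m_1},\ldots,x^{m_l}$ have positive weight. Call a function \emph{small} if it has such a form with $m_0=0$ and $h(0)=0$. Small functions tend to 0. The set $\K$ is a ring that contains all real-analytic germs at 0. It is closed under the operators $\theta_s=x_s\,\partial/\partial x_s$, which preserve smallness.

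Each $f\in\K$ has a unique Laurent expansion, with finitely many terms below any given weight. If $f\ne0$, its \emph{leading term} $bx^m$ is the term of least weight, and
\[
f=bx^m(1+\eta)\quad\text{with $\eta$ small}.
\]
Indeed, the monomials in the arguments of $h$ that contribute weight greater than $\lambda\cdot m$ span a monomial ideal. This ideal is finitely generated, and grouping terms by its generators puts $\eta$ in the required form. The binomial series shows that $(1+\eta)^q\in\K$ for rational $q$. In particular, $\K$ is a field.

Write $Df=(\theta_1f,\ldots,\theta_Nf)$. For a finite set $\Phi\subseteq\K$, let $W_\Phi\subseteq\K^N$ be the $\K$-span of $\{Df:f\in\Phi\}$.

\begin{lemma}\label{lem:monomial}
The space $W_\Phi$ has a basis $Dg_1,\ldots,Dg_p$ with $g_l=x^{m_l}(1+\eta_l)$, where the $\eta_l$ are small and the $m_l\in\Z^N$ are linearly independent.
\end{lemma}
\begin{proof}
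We add the members of $\Phi$ one at a time. Suppose that $g_1,\ldots,g_p$ have been found and that $f$ is next. We may assume that
\[
\omega=Dg_1\wedge\cdots\wedge Dg_p\wedge Df\ne0.
\]
Let $bx^m$ be the leading term of $f$. If $m$ is outside the rational span of the $m_l$, take $g_{p+1}=f/b$. Otherwise write $m=\sum_l q_lm_l$, and replace $f$ by $f-G$, where
\[
G=bx^m\prod_l(1+\eta_l)^{q_l}.
\]
Since $DG/G=\sum_l q_l\,Dg_l/g_l$, this changes neither $\omega$ nor the span. In particular the new $f$ is nonzero, and its leading weight is strictly larger. Now repeat.

Every exponent that ever occurs is an exponent of the original $f$ plus a sum of exponents of the $\eta_l$. Only finitely many such vectors lie below any given weight. So if the process never stopped, the leading weight of $f$ would tend to infinity. But $\theta_s$ never lowers leading weights. Hence a fixed nonzero coordinate of $\omega$ has leading weight at least $\sum_l\lambda\cdot m_l$ plus that of $f$. The process therefore stops.
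\end{proof}

Let $L_\Phi\subseteq\R^N$ be the span of $m_1,\ldots,m_p$. Since $Dg_l/g_l\to m_l$ and the $m_l$ are independent, $L_\Phi$ is exactly the set of limits of convergent vectors in $W_\Phi$. It is therefore independent of the choices made, and monotone in $\Phi$. It is spanned by integer vectors, and its dimension is at most $|\Phi|$.

The next lemma is the key step.

\begin{lemma}\label{lem:flip}
Let $z\in\Z^N$ be orthogonal to $L_\Phi$. If $i$ is large, then for every real $x\in\Omega_i$ there is $y\in\R^N$ with $\|y\|\le1$ such that the point $x'$ given by $x'_s=(-1)^{z_s}e^{y_s}x_s$ satisfies $f(x')=f(x)$ for all $f\in\Phi$.
\end{lemma}
\begin{proof}
Let $L^\C$ be the complex span of $L_\Phi$. For $t\in[0,1]$ and $y$ in the closed unit ball of $L^\C$, define $x(t,y)$ by
\[
x(t,y)_s=x_s\exp(\sqrt{-1}\,\pi tz_s+y_s).
\]
Since $m_l\cdot z=0$, we have $g_l(x(t,y))=g_l(x)$ for all $l$ provided that
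\begin{equation}\label{eq:fixed}
m_l\cdot y=\log\bigl(1+\eta_l(x)\bigr)-\log\bigl(1+\eta_l(x(t,y))\bigr)\qquad(1\le l\le p).
\end{equation}
The map $y\mapsto(m_l\cdot y)_l$ is an isomorphism $L^\C\to\C^p$ defined over $\R$. So \eqref{eq:fixed} is a fixed-point equation $y=T_t(y)$. The functions $\eta_l$ and $\theta_s\eta_l$ tend to 0. Hence, for large $i$, each $T_t$ maps the unit ball into the ball of radius $1/2$ and has derivative of norm at most $1/2$. It has a unique fixed point $y(t)$, which is smooth in $t$, and $y(0)=0$. The map $T_1$ takes real vectors to real vectors, so $y(1)$ is real.

All $g_l$ are constant along the path $t\mapsto x(t,y(t))$. For $f\in\Phi$ we have $Df=\sum_l h_l\,Dg_l$ with $h_l\in\K$. When $i$ is large, this identity holds along the whole path. So $f$ is constant along the path too, and we take $y=y(1)$.
\end{proof}

\begin{theorem}\label{thm:analytic}
In an analytic logic, every set that is crossed by an analytic arc in the open unit cube is global. In particular, $(1/2,1]$ is global. If all connectives are polynomials, the arc may lie in the closed cube.
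\end{theorem}
\begin{proof}
Let the arc $a$ cross $S$, and consider a refutation of $\Gamma(F,S)$. Put $N=3n$. For real $x$ near 0, let $M_x$ give slot $s$ the value $a(x_s)$. Every formula then defines an analytic germ in $x$, and so a member of $\K$. For large $i$, let $V_i$ consist of the $M_x$ with $x\in\Omega_i\cap\R^N$. We verify the conditions of Lemma~\ref{lem:criterion}.

For a set $\Phi$ of formulas, let $\Lambda_\Phi=L_\Phi\cap\Z^N$, and let $\bar\Lambda_\Phi\subseteq\F_2^N$ be its reduction modulo 2. Apply Lemma~\ref{lem:closure} to the matroid $\F_2^N$, with $E_j$ the three unit vectors of block $j$. Put $c(\Phi)=\cl(\bar\Lambda_\Phi)$. This is monotone, and $|c(\Phi)|\le|\Phi|$. Suppose that $\Phi$ contains all atoms of slot $s$. One of them is a nonconstant function of $x_s$ alone. So the $s$th unit vector is in $W_\Phi$, and hence in $\Lambda_\Phi$. This proves (i).

For (ii), let $J=c(\Phi)$, and take $\Pi$ from Lemma~\ref{lem:closure}(b). The unit vectors outside $E_J\cup\Pi$ are independent modulo $\bar\Lambda_\Phi$ and $E_J$. So a linear functional $\bar z$ on $\F_2^N$ can vanish on $\bar\Lambda_\Phi\cup E_J$ and take arbitrarily prescribed values on those vectors. Each block $j\notin J$ has two slots outside $\Pi$. Given $x$ and $\alpha$, let $\bar z$ be 1 on such a slot exactly when its bit differs from $\alpha_j$.

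The group $\Z^N/\Lambda_\Phi$ is free, so $\bar z$ lifts to a vector $z\in\Z^N$ orthogonal to $L_\Phi$. We fix one lift for each of the finitely many possible $\bar z$. Lemma~\ref{lem:flip} gives a point $x'$ with the same values of $\Phi$. Its bits in the blocks of $J$ are unchanged, and every other block $j$ has two bits equal to $\alpha_j$. Thus $\maj(M_{x'})=\alpha$. Finally, $x'\in\Omega_i$ if $x\in\Omega_{i'}$ with $i'$ large enough.
\end{proof}

\section{Undefinable information sets}\label{sec:tame}

An expansion $\cR$ of $(\R,<)$ is \emph{o-minimal} if its definable subsets of $\R$ are finite unions of points and intervals. Definability always allows real parameters. Three examples are the ordered real vector space, whose definable sets are the semilinear sets; the real field, whose definable sets are the semialgebraic sets; and the real exponential field \cite{wilkie}. The last one defines the {\L}ukasiewicz, G\"odel, product and logistic connectives, with real weights.

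We use cell decomposition and the dimension theory of definable sets \cite{vdd}. We also use the fact that definable closure has the exchange property \cite{ps}. Fix an o-minimal $\cR$. Call $Z\subseteq\R^e$ \emph{thick} if it is contained in no definable set of dimension less than $e$.

\begin{lemma}\label{lem:charts}
Let $U\subseteq\R^e$ be an open cell, and let $Z\subseteq U$ be thick. Consider a finite indexed family of definable functions $U^N\to\R$ that includes the set $E$ of the $eN$ coordinate functions. There are a point $u^*\in Z^N$ and a matroid on the family, with $E$ as a basis, such that:
\begin{enumerate}
\item[(a)] Every basis is a \emph{chart}: it maps a neighborhood of $u^*$ homeomorphically onto an open subset of $\R^{eN}$.
\item[(b)] If $I$ spans $f$, then near $u^*$ the values of $I$ determine the value of $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
First, $Z^N$ is thick. Indeed, let $Y\subseteq U^N$ be definable of dimension less than $eN$. The points of $U$ over which the fiber of $Y$ has dimension $e(N-1)$ form a definable set of dimension less than $e$. Choose a point of $Z$ outside this set, and apply induction to its fiber.

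By compactness, an elementary extension of $(\cR,Z)$ has a point $\xi$ in $Z^N$ that is \emph{generic}: it lies in no lower-dimensional set defined in the language of $\cR$ with real parameters. A property defined in that language with real parameters, if true at a generic point, is true in a neighborhood of it. Give the family the matroid of definable closure over $\R$ on the values $f(\xi)$. Then $E$ is a basis.

If $I$ spans $f$, then $f(\xi)=g(I(\xi))$ for some definable $g$, and this equation persists near $\xi$. If $B$ is a basis, then $B(\xi)$ is also generic, and $\xi=g(B(\xi))$ for some definable $g$. Near these two generic points, $B$ and $g$ are continuous and inverse to each other. So (a) and (b) hold at $\xi$. They amount to finitely many first-order conditions with real parameters, and hence they hold at a real point of $Z^N$.
\end{proof}

\begin{theorem}\label{thm:tame}
Suppose that all connectives of a logic are definable in an o-minimal structure $\cR$. Then every set $S\subseteq[0,1]^k$ that is not definable in $\cR$ is global.
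\end{theorem}
\begin{proof}
Choose a cell $X\subseteq[0,1]^k$ of least dimension $e$ such that $S\cap X$ is not definable. Then $e\ge1$, and a coordinate projection identifies $X$ with an open cell $U\subseteq\R^e$. Let $T\subseteq U$ correspond to $S\cap X$, and let $Z$ be the boundary of $T$ in $U$.

We claim that $Z$ is thick. Suppose that $Z\subseteq Y\subseteq U$, where $Y$ is definable of dimension less than $e$. By minimality of $e$, the set $T\cap Y$ is definable. Decompose $U\setminus Y$ into cells. Each is connected and misses $Z$, so it lies inside $T$ or outside $T$. Then $T$ is definable, a contradiction.

Consider a refutation of $\Gamma(F,S)$, and put $N=3n$. A point $u\in U^N$ gives each slot a value in $X$, and so determines a model. Formulas become definable functions on $U^N$. Apply Lemma~\ref{lem:charts} to the coordinates and the components occurring in the refutation. Let the $V_i$ be neighborhoods shrinking to $u^*$. Let $E_j$ consist of the $3e$ coordinates of block $j$, and put $c(\Phi)=\cl(\Phi)$. The atoms of a slot include its coordinates, so Lemma~\ref{lem:closure}(a) gives condition (i) of Lemma~\ref{lem:criterion}.

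For (ii), let $J=c(\Phi)$, and take $\Pi$ from Lemma~\ref{lem:closure}(b). Let $\Phi_0\subseteq\Phi$ be a maximal subset that is independent over $E_J$. Then $\Phi_0\cup(E\setminus\Pi)$ is a basis, and hence a chart. Given $u$ near $u^*$ and $\alpha$, we specify $u'$ in this chart.

In each block $j\notin J$, choose two slots that have no coordinate in $\Pi$. Give them values in $T$ if $\alpha_j=1$, and in $U\setminus T$ otherwise. Since $u^*\in Z^N$, these values can be arbitrarily close to those of $u^*$. Keep all other chart coordinates, including $\Phi_0$ and $E_J$, as they are at $u$. If $u$ is close enough to $u^*$, this defines a point $u'\in V_i$ whose majority bits are $\alpha$. The set $\Phi_0\cup E_J$ spans $\Phi$, so the values of $\Phi$ are unchanged.
\end{proof}

The rational numbers in $[0,1]$ are definable in no o-minimal structure. So no logic covered by Theorem~\ref{thm:tame} has a sound system, with rules of bounded arity and lines of bounded dimension, that is complete for six-dimensional sentences.

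\section{One-dimensional premises}\label{sec:one}

One might hope to avoid high dimension when each premise concerns a single formula. The next theorem rules this out.

\begin{theorem}\label{thm:one}
Suppose that a logic has the connective $\min\{1,x+y\}$, and that all its connectives are definable in an o-minimal structure. For every $n$ there is an unsatisfiable set of $2n$ one-dimensional sentences in $n$ atoms, all of whose $(r,d)$-refutations satisfy $(r+1)d\ge n$.
\end{theorem}
\begin{proof}
For $i\in[2n]$, let $\ell_i(x)=\sum_{j=1}^n i^{j-1}x_j$. Any $n$ of these forms are linearly independent. Let $\sigma_i$ be a formula with value $\min\{1,\ell_i\}$. Choose $U=(0,\epsilon)$ so that every $\ell_i$ is less than 1 on $U^n$.

A \emph{task} is a pair $(I,\psi)$, where $I\subseteq[2n]$ has at most $n$ elements, $\psi$ is a continuous map from an open box of positive dimension to $U^n$, and no $\ell_i\circ\psi$ with $i\in I$ is constant on a nonempty open set. We construct sets $T_i\subseteq(0,1)$ such that:
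\begin{enumerate}
\item[(A)] No $x\in\R^n$ has $\ell_i(x)\in T_i$ for all $i\in[2n]$.
\item[(B)] For every task, some $y$ has $\ell_i(\psi(y))\in T_i$ for all $i\in I$.
\end{enumerate}
There are continuum many tasks. Well-order them so that each has fewer than continuum many predecessors, and start with empty sets $T_i$. At the task $(I,\psi)$, let $Y$ be the set of $x$ that currently satisfy $\ell_i(x)\in T_i$ for at least $n$ indices. Then $Y$ has fewer than continuum many points. The pairs of points identified by some $\ell_i\circ\psi$ with $i\in I$ form a nowhere dense set. So by Mycielski's theorem \cite{myc}, all these functions are injective on a common Cantor set. We can therefore choose $y$ with $\ell_i(\psi(y))\notin\ell_i(Y)$ for all $i\in I$. Add $\ell_i(\psi(y))$ to $T_i$ for each $i\in I$.

This preserves (A). Indeed, a point that violated (A) afterwards would be in $Y$, since at least $n$ of the sets are unchanged. It would then use none of the new values. Unions at limit stages also preserve (A).

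By (A), the sentences $(\sigma_i;T_i)$ are unsatisfiable. Suppose that they have a refutation with $(r+1)d<n$. Apply Lemma~\ref{lem:charts}, with $Z=U$ and $N=n$, to its components, the $\ell_i$, and the coordinates. Let $c(\Phi)$ be the set of $i$ such that $\Phi$ spans $\ell_i$. Any $n$ of the $\ell_i$ form a basis, so $|\Phi|<n$ implies $|c(\Phi)|<n$. Call $u$ \emph{$\Phi$-admissible} if $\ell_i(u)\in T_i$ for all $i\in c(\Phi)$. A premise holds at every point admissible for it.

Let $\Phi\subseteq\Psi$ with $|\Psi|<n$, and let $u$ be $\Phi$-admissible and near $u^*$. Extend a maximal independent subset $\Phi_0$ of $\Phi$ to a chart. Hold $\Phi_0$ at its values at $u$, and let the other chart coordinates range over a small box. This defines a map $\psi$. For $i\in I=c(\Psi)\setminus c(\Phi)$, the set $\Phi_0\cup\{\ell_i\}$ extends to another chart. Hence $\ell_i\circ\psi$ is nowhere locally constant, and $(I,\psi)$ is a task. By (B), there is a $\Psi$-admissible point arbitrarily near $u$ with the same values of $\Phi$.

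The induction in Lemma~\ref{lem:criterion} now applies. Every line holds at all points near $u^*$ that are admissible for it, and the case $\Phi=\emptyset$ shows that such points exist. For the last line this is a contradiction.
\end{proof}

\section{Dichotomies for three logics}\label{sec:dichotomy}

\emph{Weighted {\L}ukasiewicz logic} has the {\L}ukasiewicz connectives together with $\min\{1,w_1x+w_2y\}$ for all real $w_1,w_2\ge0$. \emph{Polynomial logic} has $xy$, $1-x$, and, for each $w\in[0,1]$, the constant $w$ and the average $wx+(1-w)y$. We need two lemmas for the upper bounds.

\begin{lemma}\label{lem:pieces}
Suppose that $[0,1]^k$ is covered by finitely many pieces, each contained in $S$ or disjoint from $S$. Suppose also that every finite conjunction of statements of the form ``this $k$-tuple of formulas has its value in this piece'' is equivalent to an MD-sentence of dimension at most 3. Then $S$ is local.
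\end{lemma}
\begin{proof}
Let a finite set $\Gamma$ of $S$-clauses imply the $S$-clause $\gamma$. List the tuples $\tau_1,\ldots,\tau_m$ that occur in their literals. For a sequence $\omega$ of $l\le m$ pieces, let $C_\omega$ say that $\tau_1,\ldots,\tau_l$ lie in the respective pieces. We derive $\neg C_\omega\lor\gamma$, in dimension at most $6k+3$, by downward induction on $l$.

If $l=m$, then $C_\omega$ decides every literal. Either it contradicts a member of $\Gamma$, or it implies $\Gamma$ and hence $\gamma$. So the line follows from at most one premise. If $l<m$, the line follows from the lines for the extensions of $\omega$ by one piece, whose number depends only on $S$. For $l=0$ we obtain $\gamma$.
\end{proof}

The second lemma follows the description of arc-symmetric sets by resolution of singularities \cite{kurdyka,par}.

\begin{lemma}\label{lem:separate}
Let $S\subseteq K=[0,1]^k$ be semialgebraic and crossed by no analytic arc in $K$. Then $\R^k$ is covered by finitely many sets $Y=\{f=0,\ g\ne0\}$, where $f$ and $g$ are polynomials, with the following property. Some rational function $h$, whose denominator has no zero on $Y$, is within $1/3$ of the indicator function of $S$ on $Y\cap K$.
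\end{lemma}
\begin{proof}
By Noetherian induction, it suffices to find such an $h$ on $V\setminus W$, where $V$ is a given irreducible real algebraic set and $W$ is some proper algebraic subset.

Describe $S$ and $K$ by the signs of finitely many polynomials, and consider those that do not vanish identically on $V$. By Hironaka's theorem \cite{hironaka}, there is a proper regular map $\nu\colon\tilde V\to V$ from a nonsingular real algebraic set with two properties. It is an isomorphism over the complement of a proper algebraic subset $W$. And near each point of $\tilde V$, our polynomials become monomials times units in common analytic coordinates. Enlarge $W$ to contain their zeros.

The sets $\nu^{-1}(S\setminus W)$ and $\nu^{-1}((K\setminus S)\setminus W)$ are open in $\tilde V$ and have compact closures. Suppose that the closures meet, and take such coordinates at a common point. All the signs are constant on each open orthant. So one orthant maps into $S$ and another into $K\setminus S$. Let $\epsilon_l$ be the signs of the first orthant. Define an arc with $l$th coordinate $\epsilon_lt$ where the two orthants differ, and $\epsilon_lt^2$ where they agree. Its image under $\nu$ crosses $S$, a contradiction.

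So the closures are disjoint. By the Weierstrass approximation theorem, some polynomial is within $1/3$ of 1 on the first and within $1/3$ of 0 on the second. Its composite with $\nu^{-1}$ is the required $h$.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
In each of the following logics, every set $S\subseteq[0,1]^k$ is either local or global.
\begin{enumerate}
\item[(a)] In weighted {\L}ukasiewicz logic, $S$ is local if and only if it is semilinear.
\item[(b)] In weighted {\L}ukasiewicz logic with product, $S$ is local if and only if it is semialgebraic.
\item[(c)] In polynomial logic, $S$ is local if and only if it is semialgebraic and no analytic arc in $[0,1]^k$ crosses it.
\end{enumerate}
\end{theorem}
\begin{proof}
If the stated condition fails, then $S$ is global by Theorem~\ref{thm:tame} or Theorem~\ref{thm:analytic}. If it holds, we apply Lemma~\ref{lem:pieces}. Write a polynomial as $P=P^+-P^-$, where $P^+$ and $P^-$ have nonnegative coefficients.

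In (a) and (b), $S$ is a Boolean combination of finitely many sets $\{P\le0\}$, with $P$ affine in case (a). Take as pieces the atoms of the Boolean algebra that these sets generate in $[0,1]^k$. For small $\epsilon>0$, both $\epsilon P^+$ and $\epsilon P^-$ are values of formulas, and hence so is $\max\{0,\epsilon P\}$. A conjunction as in Lemma~\ref{lem:pieces} therefore says that certain formulas are zero and certain others are positive. Equivalently, the maximum of the former is zero and the minimum of the latter is positive. This has dimension at most 2.

In (c), for every polynomial $P$ and all small $\epsilon>0$, the functions $2\epsilon P^\pm$ are convex combinations of monomials and 0. Averaging $2\epsilon P^+$ with $1-2\epsilon P^-$ gives a formula with value $1/2+\epsilon P$. So it suffices to express each conjunction through the signs of three polynomials.

Take as pieces the sets $Y\cap S$ and $Y\cap(K\setminus S)$ from Lemma~\ref{lem:separate}. Consider $m$ statements, with tuples $\tau_l$ and corresponding functions $f_l,g_l,h_l$. Put $b_l=1$ if the $l$th piece is of the first kind, and $b_l=0$ otherwise. Choose an even $q>0$ with $m(2/3)^q<1$. The conjunction is equivalent to
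\[
\sum_l f_l(\tau_l)^2=0,\qquad\prod_l g_l(\tau_l)\ne0,\qquad\sum_l\bigl(2h_l(\tau_l)-2b_l\bigr)^q<1.
\]
Indeed, under the first two conditions, the $l$th term of the last sum is at most $(2/3)^q$ if $\tau_l$ is in its piece, and at least $(4/3)^q$ if it is not. Multiplying by the $q$th powers of the denominators makes the last condition polynomial.
\end{proof}

For example, the parabola $\{(x,y):y=x^2\}$ considered in \cite{frg} is global in logic (a) and local in logic (c). For the interval $(1/2,1]$ the situation is reversed. Both sets are local in logic (b).

The upper bounds in Theorem~\ref{thm:dichotomy} use arbitrary sound steps, as the definition of ``local'' permits. We do not claim that these steps are easy to check. The upper bounds of the next section use only the FRG rules.

\section{Bounded dimension in the FRG calculus}\label{sec:upper}

It is convenient to describe proofs by a pebble game, as in \cite{akv}. A prover holds a nonempty set of formulas, each with a value. She may discard a formula, or query a formula, which an adversary then gives a value in $[0,1]$. A formula keeps its value as long as it is held. She wins when the values held violate a member of $\Gamma$ or the truth function of a connective.

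\begin{lemma}\label{lem:game}
Suppose that the prover can win from every assignment to the components of $\gamma$ that falsifies $\gamma$. Suppose that she does so within a fixed number of moves, using a fixed finite set of formulas, and holding at most $d$ at a time. Then $\gamma$ has an FRG proof from $\Gamma$ of dimension at most $d$.
\end{lemma}
\begin{proof}
For each nonempty set $\Phi$ of at most $d$ of these formulas, we derive the sentence saying that the values of $\Phi$ are not a position won within $t$ moves. We use induction on $t$. For $t=0$, add components to the axiom and the relevant premises, intersect, and apply the rule for connectives. In the induction step, discarding corresponds to adding a component, querying to projection, and the choice among finitely many moves to intersection. At the end, take $\Phi$ to be the components of $\gamma$, and enlarge the information set.
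\end{proof}

\begin{theorem}\label{thm:minmax}
If a logic has binary minimum and maximum as connectives, then $\Gamma(F,(1/2,1])$ has an FRG refutation of dimension at most 8.
\end{theorem}
\begin{proof}
The prover queries the atoms in turn. She keeps only the iterated minimum of those reported above $1/2$ and the iterated maximum of the others. The reported bits falsify some premise, and she queries its at most six atoms. Unless she has won, one of them is now on the other side of $1/2$. She holds this atom and descends through the iterated minimum or maximum that contains it, until a truth function is violated.
\end{proof}

We now construct connectives that handle all information sets. The construction combines Kolmogorov's systems of boxes \cite{kolmogorov} with Kahane's change of variable \cite{kahane}.

\begin{lemma}\label{lem:pack}
There are Lipschitz maps $P_0,\ldots,P_3\colon[0,1]^3\to[0,1]^2$ such that for every $x$ there is $q$ with $P_q^{-1}(P_q(x))=\{x\}$.
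\end{lemma}
\begin{proof}
Given $N$ and $q\in\{0,1,2,3\}$, remove from $[0,1]$ the open intervals $\bigl(\frac{4i+q}{4N},\frac{4i+q+1}{4N}\bigr)$. Call the remaining components \emph{$q$-intervals}, and products of three of them \emph{$q$-boxes}. A number is removed for at most one $q$, so every point of the cube lies in a $q$-box for some $q$. Let $I^+$ be the closed $1/(12N)$-neighborhood in $[0,1]$ of a $q$-interval $I$, and let $Q^+$ be the corresponding enlargement of a box $Q$. For fixed $q$, the enlarged boxes are disjoint.

For each $q$ we construct maps $P^t\colon[0,1]^3\to\R^2$ and continuous nondecreasing functions $\psi^t$, starting from zero. The image of $P^t$ will lie in a finite union $G_t$ of segments, and we shall have
\begin{equation}\label{eq:variation}
\|P^t(x)-P^t(y)\|\le\sum_{j=1}^3|\psi^t(x_j)-\psi^t(y_j)|.
\end{equation}

At step $t$, choose a large $N>t$, the same for all $q$. Let $\chi\colon[0,1]\to[0,1]$ be continuous, nondecreasing, constant on each $I^+$, and within $2/N$ of the identity. For a $q$-box $Q=I_1\times I_2\times I_3$, let
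\[
b_Q(x)=\min_j\max\{0,\,1-12N\operatorname{dist}(x_j,I_j)\}.
\]
With vectors $v_Q\in\R^2$ still to be chosen, put
\begin{align*}
P^{t+1}(x)&=P^t(\chi(x_1),\chi(x_2),\chi(x_3))+\sum_Q b_Q(x)v_Q,\\
\psi^{t+1}(s)&=\psi^t(\chi(s))+12Ns\sum_Q\|v_Q\|.
\end{align*}
This preserves \eqref{eq:variation}. The first term of $P^{t+1}$ has a constant value $z_Q$ on $Q^+$. So we obtain $G_{t+1}$ by adding the segments $[z_Q,z_Q+v_Q]$ to $G_t$.

For almost every choice of the $v_Q$, each endpoint $z_Q+v_Q$ avoids $G_t$ and all the other new segments. Then there is $\epsilon_t>0$ such that
\[
\|P^{t+1}(x)-P^{t+1}(y)\|\ge\epsilon_t\qquad\text{whenever $x\in Q$ and $y\notin Q^+$}.
\]
By taking $N$ large and then the $v_Q$ small, we can make the uniform changes in $P^t$ and $\psi^t$ as small as we wish. We arrange that both sequences converge uniformly, and that the changes in the maps after step $t$ total less than $\epsilon_t/3$. Call the limits $P_q$ and $\psi_q$.

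Given $x$, there is a $q$ such that $x$ lies in a $q$-box $Q$ at infinitely many steps. Any $y\ne x$ lies outside $Q^+$ at a late enough such step. Hence $P_q(y)\ne P_q(x)$.

Finally, normalize $s+\sum_q\psi_q(s)$ affinely to a homeomorphism $h$ of $[0,1]$. Compose each $P_q$ with $h^{-1}$ in every coordinate. This preserves the statement about fibers, and by \eqref{eq:variation} it makes the maps Lipschitz. Rescale their images into $[0,1]^2$.
\end{proof}

\begin{theorem}\label{thm:lipschitz}
Suppose that the connectives of a logic are at most ternary and include the eight coordinate functions of $P_0,\ldots,P_3$. Let $\Gamma\cup\{\gamma\}$ be a finite set of MD-sentences of dimension at most $k$, with arbitrary information sets. If $\Gamma$ implies $\gamma$, then $\gamma$ has an FRG proof from $\Gamma$ of dimension at most $2k+6$.
\end{theorem}
\begin{proof}
Let $A_1,\ldots,A_n$, with $n\ge3$, include all the atoms involved. The prover holds the components of $\gamma$ throughout. We may assume that the adversary avoids an immediate loss whenever he can.

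She first queries the pair $(\alpha_2,\beta_2)=(A_1,A_2)$. Holding $(\alpha_{j-1},\beta_{j-1})$, she queries $A_j$. She chooses $q$ such that the resulting triple of values is alone in its $P_q$-fiber, queries the two formulas
\[
(\alpha_j,\beta_j)=P_q(\alpha_{j-1},\beta_{j-1},A_j),
\]
and discards the triple. Let $M$ be the model given by the values reported for the $A_j$. Call a value \emph{wrong} if it differs from the value in $M$. She now holds $(\alpha_n,\beta_n)$, and neither value is wrong.

If $M$ satisfies $\Gamma$, then it satisfies $\gamma$, so a component of $\gamma$ has a wrong value. Otherwise she queries the components of a member of $\Gamma$ that $M$ falsifies, and one of them receives a wrong value. When a compound formula has a wrong value, she queries its immediate subformulas. Either she wins, or one of these is wrong. In this way she reaches a wrong atom $A_i$, which she keeps.

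She now reverses the first phase. Holding the correct values of $(\alpha_j,\beta_j)$, she queries the triple $(\alpha_{j-1},\beta_{j-1},A_j)$. By the choice of $q$, any wrong value in this triple violates a truth function. She continues with $(\alpha_{j-1},\beta_{j-1})$, and wins at the latest when $A_i$ occurs in the triple.

Besides the components of $\gamma$, she holds at most $\max\{k+2,6\}$ formulas. The number of moves is bounded, and only finitely many formulas can arise. So Lemma~\ref{lem:game} applies.
\end{proof}

\noindent\textbf{Open problems:}
Do all the upper bounds of Theorem~\ref{thm:dichotomy} hold in the FRG calculus? Which sets are local for logistic networks?

\section{Related work}\label{sec:related}

Fagin, Riegel and Gray \cite{frg} ask how many dimensions are needed to \emph{express} a sentence. Our subject is the number needed to \emph{derive} one from premises of small dimension. Badia, Fagin and Noguera \cite{bfn} extend the calculus to first-order and modal logics, and their completeness proof for a fixed domain also combines all subformulas in one sentence. Bounding the number of premises of a rule is a familiar way to state nonaxiomatizability results for database dependencies \cite{cfp}.

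When all components are atoms, the FRG calculus is essentially the constraint propagation system of Atserias, Kolaitis and Vardi \cite{akv}. Lower bounds then follow from those for resolution width \cite{bw,ad}. Theorems~\ref{thm:minmax} and~\ref{thm:lipschitz} show that such bounds need not survive the introduction of auxiliary formulas.

The combinatorics of Section~\ref{sec:hard} comes from resolution over parities. The use of a gadget, such as majority, whose value can be fixed without control of one input is due to Chattopadhyay, Mande, Sanyal and Sherif \cite{cmss}. The closure operation is from \cite{egi}, and Alekseev and Itsykson \cite{ai} combined these ideas to lift resolution width. Those works treat linear forms over $\F_2$. The new ingredient here is the passage from nonlinear real formulas and arbitrary information sets to matroids.

Rabin \cite{rabin} proved lower bounds for certifying the simultaneous positivity of linear forms. The closest precedents for Section~\ref{sec:analytic} are the lower bounds for recognizing an orthant by decision trees \cite{gks} and by communication protocols \cite{grigoriev}. They reduce the exponents of leading monomials modulo 2, and so find sign changes that preserve the \emph{signs} of given tests. We take that idea from them. Lemma~\ref{lem:flip} preserves the exact \emph{values} of analytic functions, as arbitrary information sets require. The cancellation of leading terms in Lemma~\ref{lem:monomial} is a standard device of valuation theory. Rank arguments about the number of smooth real messages go back at least to Abelson \cite{abelson}.

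The arc condition in Theorem~\ref{thm:dichotomy}(c) is a version, relative to the cube, of the one studied by Kurdyka \cite{kurdyka} and Parusi\'nski \cite{par}. Lemma~\ref{lem:pack} is related to embeddings in products of dendrites \cite{sternfeld}, and to Orevkov's maps to the plane with a dense set of one-point fibers, for which see \cite{gms}.

\section{Conclusions}

For analytic logics and for logics definable in an o-minimal structure, the high dimension in the completeness theorem of \cite{frg} is unavoidable. No choice of auxiliary formulas or of sound rules of bounded arity removes it. For analytic logics, clauses about a single threshold already force linear dimension. Adding minimum and maximum removes that difficulty, but every undefinable set still forces linear dimension. For three logics we have determined exactly which sets can be handled in bounded dimension. The Lipschitz example shows that these limits depend on the geometry of the connectives, and are not a consequence of real truth values alone.

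\end{document}
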